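# Positive Relevance along Causal Chains: A Short Proof of Spohn's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many finite-valued variables, linearly ordered in time, with a strictly positive probability measure. Spohn's theorem gives causal conditions on a set of background facts under which, given those facts, a chain of binary variables is Markovian and the relevance of its first member to its last is the product of the relevances of its links. I prove both versions of the theorem, from fewer premises, by one backward induction, Bayes' rule, and a one-line recursion. The proof avoids the partition theorems used in the original argument, one of which is shown to be false as stated.

## 1 Introduction

A direct cause makes its effect more probable, the rest of the effect's past being fixed. An indirect cause need not do so. Each link of a causal chain is assessed against its own past, and so there may be no common background against which the links can be multiplied. The main result of Spohn (1990) says when a set of facts supplies such a background. Roughly, it must include the circumstances of each link, and those of its facts which come after a member of the chain must be causally unconnected with that member. The result has two versions, his Theorems 14 and 16, corresponding to two senses of "circumstances".

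The only earlier proof I know is Spohn's. It first derives, by induction and the laws of conditional independence, a partition of a temporal interval into two independent sets of variables (his Theorems 13 and 15). A second induction uses these partitions to remove the later background facts one at a time. The earlier facts are then handled by the theory of circumstances, and a product formula for Markov chains is cited.

I keep Spohn's plan of showing that the background leaves the transition probabilities unchanged, but I treat the background as a single event. If a variable makes a difference to the probability of this event, given its own past, then we look for the last moment at which the difference can still be seen. That moment yields the next link of a chain of causal relevance running into the background. This observation replaces the partitions, both inductions, and the calculus of independence.

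Section 2 gives the definitions. Section 3 proves the observation, and Section 4 deduces the theorem. These sections rely on no outside result beyond elementary probability. Section 5 shows that the partitions of the original argument need not exist.

The restrictions are those of Spohn's theorem: the space is finite, the measure is strictly positive, no two variables are simultaneous, and the members of the chain are binary. The other variables need not be binary.

## 2 The Framework

Let $I$ be a finite set of variables, linearly ordered by temporal precedence $<$. Each variable has finitely many values, and at least two. A *world* assigns a value to every variable, and $P$ is a probability measure giving every world positive probability.

For a world $\omega$ and $J\subseteq I$, let $\omega[J]$ be the set of worlds agreeing with $\omega$ on $J$. I write $\omega[j]$ when $J=\{j\}$, and $\omega[{<}j]$ when $J$ consists of all variables before $j$. In expressions such as $\omega[{<}j-i-K]$, the variables after the minus signs are left out of $J$. A bar denotes complementation.

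The notions in the next two definitions are Spohn's (1990, Definitions 2, 3e, 3f, 4, 9, and 10).

**Definition 1:** For $k<l$, the variable $k$ is *directly causally relevant* to $l$ in the world $\upsilon$, written $k\to_\upsilon l$, iff

$$P(\upsilon[l]\mid \upsilon[{<}l])\ne P(\upsilon[l]\mid \overline{\upsilon[k]}\cap\upsilon[{<}l-k]).$$

If the left side is the greater, $\upsilon[k]$ is a *direct cause* of $\upsilon[l]$ in $\upsilon$. A *chain of causal relevance* in $\upsilon$ is a sequence $k_1\to_\upsilon\cdots\to_\upsilon k_m$, where I allow $m=1$. Variables $i<j$ are *causally connected* in $\upsilon$ iff they are joined by arrows $\to_\upsilon$, traversed in either direction, with all intermediate variables lying temporally between $i$ and $j$.

The probability $P(\upsilon[l]\mid\upsilon[{<}l-k])$ is an average, with positive weights, of the two probabilities just compared. Hence

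$$k\to_\upsilon l\quad\text{iff}\quad P(\upsilon[l]\mid\upsilon[{<}l])\ne P(\upsilon[l]\mid\upsilon[{<}l-k]).\tag{1}$$

**Definition 2:** Let $i<j$, $A=\omega[i]$, and $B=\omega[j]$.

(a) For any world $\upsilon$, $R_\upsilon(B)$ is the set of $k<j$ such that $B$ is not independent of $k$ given $\upsilon[{<}j-k]$. The union of these sets over all $\upsilon$ is $R(B)$.

(b) Call a set $K$ of variables before $j$, with $i\notin K$, *idle* iff $B$ is independent of $K$ given $A'\cap\omega[{<}j-i-K]$, both for $A'=A$ and for $A'=\bar A$. The *actually relevant circumstances* $C_\omega(A,B)$ are the union of the sets $\omega[{<}j-i-K]$ with $K$ idle.

(c) These circumstances are *ideal* iff $C_\omega(A,B)=\omega[R_\omega(B)-\{i\}]$.

Finally, a *history* is a string of values for an initial segment of $I$. It is identified with the set of worlds extending it. Juxtaposition denotes concatenation, and $P(y\mid s)$ is the probability, given the history $s$, that the next variable takes the value $y$.

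## 3 Dependence and Chains of Causal Relevance

Fix a world $\omega$ and a set $M\subseteq I$. Put $E=\omega[M]$, and put $f(s)=P(E\mid s)$ for each history $s$. If $s$ is not yet a complete world, the law of total probability gives

$$f(s)=\sum_y P(y\mid s)\,f(sy).\tag{2}$$

We need just one auxiliary result.

**Theorem 1:** Let $s$ be a history of the variables before $k$, and let $a$ and $b$ be values of $k$ with $f(sa)\ne f(sb)$. Then $sa$ or $sb$ extends to a world in $E$ in which a chain of causal relevance leads from $k$ to a member of $M$.

*Proof:* We use backward induction, assuming the assertion for all variables later than $k$. If $k\in M$, the one-member chain will do: one of $f(sa)$ and $f(sb)$ is positive, so the corresponding history extends to a world in $E$.

Let $k\notin M$. Choose a longest string $t$, possibly empty, such that $f(sat)\ne f(sbt)$. These two histories are not complete, for worlds differing only at $k$ are both in $E$ or both outside it. Let $l$ be the next variable. Since $t$ is longest, we may put

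$$g(y)=f(saty)=f(sbty)$$

for every value $y$ of $l$.

Let $D$ be the event that the variables before $l$ other than $k$ have the values listed in $s$ and $t$. The number $\sum_yP(y\mid D)\,g(y)$ cannot equal both $f(sat)$ and $f(sbt)$. By symmetry, suppose it differs from $f(sat)$. With $d(y)=P(y\mid sat)-P(y\mid D)$, we get from (2)

$$\sum_y d(y)\,g(y)\ne0,\qquad\text{whereas}\qquad\sum_y d(y)=0.$$

So $g$ is not constant on the set where $d\ne0$. Choose $y$ and $z$ in this set with $f(saty)\ne f(satz)$.

By the induction hypothesis, $saty$ or $satz$ extends to a world $\upsilon\in E$ in which a chain of causal relevance leads from $l$ to a member of $M$. In either case $d(\upsilon(l))\ne0$, which by (1) says that $k\to_\upsilon l$. Prefix this link to the chain. ∎

That dependence requires a path is a familiar idea. It underlies d-separation (Verma and Pearl 1988) and its context-specific refinement (Boutilier et al. 1996). Spohn (1994) gives a related derivation of a common cause principle, and Halpern (2016) uses paths to study transitivity in the deterministic case. The separation criteria, however, refer to a graph whose arrows may owe their presence to different worlds. Here all the arrows must hold in one world. This is why the proof chooses two values of $l$ which *both* receive an arrow from $k$.

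## 4 The Relevance of Indirect Causes

Both versions of Spohn's theorem are contained in the following statement.

**Theorem 2:** In the framework of Section 2, let $\omega$ be a world, let $i_1<\dots<i_n$ be binary variables, and let $A_r=\omega[i_r]$. For $r<n$ put

$$x_r=P(A_{r+1}\mid A_r\cap\omega[{<}i_{r+1}-i_r])-P(A_{r+1}\mid \bar A_r\cap\omega[{<}i_{r+1}-i_r]).$$

Suppose that $M\subseteq I$ and $E=\omega[M]$ satisfy the following conditions.

(a) None of $i_1,\dots,i_n$ belongs to $M$.

(b) For each $r\ge2$, at least one of the following holds:

- (b1) $R(A_r)-\{i_{r-1}\}\subseteq M$;
- (b2) $R_\omega(A_r)-\{i_{r-1}\}\subseteq M$, and the circumstances $C_\omega(A_{r-1},A_r)$ are ideal.

(c) In no world in $E$ does a chain of causal relevance lead from one of $i_2,\dots,i_n$ to a member of $M$.

Then $i_1,\dots,i_n$ form a Markov chain conditional on $E$, and

$$P(A_n\mid A_1\cap E)-P(A_n\mid\bar A_1\cap E)=x_1\cdots x_{n-1}.$$

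In particular, if each $A_r$ with $r<n$ is a direct cause of $A_{r+1}$ in $\omega$, then $A_1$ is positively relevant to $A_n$ given $E$.

*Proof:* Fix $r\ge2$, and write $i=i_{r-1}$ and $j=i_r$. For $A'\in\{A_{r-1},\bar A_{r-1}\}$ put $p_r(A')=P(A_r\mid A'\cap\omega[{<}j-i])$. Take any $\upsilon\in E$, and let $s=\upsilon[{<}j]$. I claim that

$$P(A_r\mid s\cap E)=P(A_r\mid s)=p_r(\upsilon[i]).\tag{3}$$

By (c) and Theorem 1, $f(sa)$ is the same for both values $a$ of $j$. By (2), it equals $f(s)$, which is positive because $\upsilon\in s\cap E$. Thus $P(E\mid s\cap A_r)=P(E\mid s)>0$, and Bayes' rule gives the first equality.

The second equality compares the probabilities of $A_r$ after the two histories $s$ and $\upsilon[i]\cap\omega[{<}j-i]$. These differ only at variables outside $M\cup\{i\}$. Under (b1), those variables lie outside $R(A_r)$, so changing them one at a time never changes the probability of $A_r$. Under (b2), we have

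$$\upsilon\in E\subseteq\omega[R_\omega(A_r)-\{i\}]=C_\omega(A_{r-1},A_r).$$

So $\upsilon\in\omega[{<}j-i-K]$ for some idle $K$, and both probabilities equal $P(A_r\mid\upsilon[i]\cap\omega[{<}j-i-K])$. This proves (3).

According to (3), once $E$ is given, the distribution of $i_r$ conditional on its entire past depends only on $i_{r-1}$. Averaging over the histories with prescribed values of $i_1,\dots,i_{r-1}$ gives the Markov property. All such prescriptions are compatible with $E$, by (a). Averaging instead over the histories within $H$, where $H$ is $A_1$ or $\bar A_1$, gives

$$P(A_r\mid H\cap E)=p_r(\bar A_{r-1})+x_{r-1}\,P(A_{r-1}\mid H\cap E).$$

Hence the differences $\Delta_r=P(A_r\mid A_1\cap E)-P(A_r\mid\bar A_1\cap E)$ satisfy $\Delta_r=x_{r-1}\Delta_{r-1}$. Since $\Delta_1=1$, the product formula follows. ∎

Two ingredients of this proof are standard. Conditioning on $E$ multiplies transition probabilities by $f(sa)/f(s)$, as in the $h$-transform of Doob (1957). And the closing recursion is the usual calculation for binary Markov chains, for whose result Spohn refers to Good (1980); see also Eells and Sober (1983).

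Let us check that Theorem 2 has the full strength of Spohn's two theorems. Both have the same conclusion as Theorem 2, and both assume the linear order, the binary chain, and (a). Their further premises include the following.

- His Theorem 14 assumes (b1). It also assumes that each member of $M$ later than $i_r$ is causally unconnected with $i_r$ in every world agreeing with $\omega$ on the part of $M$ before $i_r$. These worlds include all of $E$.
- His Theorem 16 assumes the inclusion in (b2), and the same unconnectedness in every world in $E$. It also assumes ideal circumstances for all pairs of variables in the interval from $i_1$ to $i_n$, in every world in $E$. Since $\omega\in E$, (b2) follows.

In both cases (c) holds. For by (a), a chain of causal relevance from $i_r$ into $M$ would end at a later variable, and it would causally connect $i_r$ with that variable.

Some premises have thus proved unnecessary. Only forward chains into $M$ need to be excluded. Ideal circumstances are needed only in $\omega$, and only for the $n-1$ links. And Spohn's additional premise that the variables form an "$\omega$-Markov chain" has not been used.

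## 5 The Difficulty with Causal Connectedness

There is a reason besides brevity for avoiding the partitions. Spohn's Theorem 13, from which he derives his Theorem 14, asserts the following. If $i<j$ are causally unconnected in every world in $\omega[{<}i]$, then the interval from $i$ to $j$ splits into two sets, one containing $i$ and the other $j$, which are independent given $\omega[{<}i]$. This is too strong.

**Theorem 3:** There is a strictly positive measure on five linearly ordered binary variables such that the first and the last are causally unconnected in every world, although no partition of the variables into two independent sets separates them.

*Proof:* Let $i<m<m'<k<j$ take the values $0$ and $1$. Let $i$, $m$, and $m'$ be independent fair coins, and put

$$P(k=1\mid i,m,m')=\tfrac12+\tfrac14\,i\,m\,m',$$

$$P(j=1\mid i,m,m',k)=\tfrac12+\tfrac14\,k\,(1-m)(1-m').$$

In a world with $mm'=0$, changing $i$ alters neither expression, so no arrow touches $i$. In a world with $m=m'=1$, changing any single variable before $j$ leaves the second expression at $\frac12$, so no arrow touches $j$. Thus $i$ and $j$ are causally unconnected in every world.

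On the other hand,

$$P(k=1\mid i=1)=P(k=1\mid m=1)=P(j=1\mid m=0)=\tfrac9{16},$$

and each of these probabilities becomes $\frac12$ when its condition is negated. A partition into independent sets must therefore keep $i$ with $k$, $k$ with $m$, and $m$ with $j$. ∎

The original argument collects the variables connected with $i$ in some world and then appeals to the transitivity of connectedness. But connections in different worlds need not compose. In the example, $i\to_\upsilon k$ holds in some worlds and $k\to_\upsilon j$ in others, and never both together. The same appeal occurs in the proof of Spohn's Theorem 15. That theorem also assumes ideal circumstances, and I make no claim about its truth. What does characterize independent partitions is disconnectedness in a minimal Bayesian network (Geiger and Heckerman 1993, Theorem 7), which here pools the arrows of all worlds.

Spohn's Theorems 14 and 16 are unharmed by the example. They need only the independence of each of $i_2,\dots,i_n$ from the event $E$, given its own past, and Theorem 1 derives this from the premises as he stated them.
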